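Claude

*Autonomous unpublished manuscript*

*Article*

# An Exact Criterion for Consistent Estimation in Subsampled Generalized Linear Models with Monotone Links under Unbounded Design

**Abstract:** Consistency theorems for subsampled generalized linear models (GLMs) with nonnatural links give sufficient conditions on the covariates. This paper gives a condition that is necessary and sufficient for a consistent estimator to exist. The dimension is fixed, the design is any deterministic sequence, and the link is known and monotone. Each record has a prespecified subsampling probability, which is a constant or a quasi-convex function of its response. We prove that a continuous function of the regression parameter has a strongly consistent estimator if and only if the squared Hellinger distances have an infinite sum for every two parameters at which the function differs. With constant probabilities, a corresponding criterion holds when only the means are modeled and the errors are independent with bounded variances. Thus Wu's necessary condition for nonlinear regression is also sufficient for monotone links. For links with two values and a bounded parameter set, we also obtain a finite-sample bound whose threshold does not depend on the sample size.

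**Keywords:** generalized linear models; subsampling; nonnatural links; unbounded covariates; strong consistency; Hellinger distance

## 1. Introduction

Subsampling reduces the cost of analyzing massive data by retaining only some of the records. Refs. [1,2] derive optimal subsampling probabilities for logistic regression and GLMs; Ref. [3] introduces local case-control sampling; and Ref. [4] replaces inverse probability weighting by a conditional likelihood.

Teng, Tian, Zhang and Fu [5] study subsampled GLMs with unbounded covariates and nonnatural links. Their conditional results assume leverages of order $1/n$ and information weights bounded away from zero and infinity. For the logistic link, the second assumption forces the linear predictors to be bounded. Their unconditional consistency result uses moment and curvature conditions on a random design. This leaves a basic question: for which designs, links and subsampling probabilities can the parameter be estimated at all?

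The answer is classical for linear regression. Least squares is strongly consistent when the smallest eigenvalue of $\sum_i X_iX_i^T$ diverges [6], and Ref. [7] characterizes the estimable linear functionals. For nonlinear regression, Wu [8] shows that the squared differences between any two mean sequences must have an infinite sum, and proves sufficiency under further assumptions. For GLMs, Ref. [9] requires continuity and eigenvalue conditions on the Fisher information, while Refs. [10,11] treat bounded designs.

The closest result for arbitrary designs and monotone links is due to Baraud and Chen [12]. With $N$ observations and $p$ parameters, their estimator has total squared Hellinger error of order $p\log(eN/p)$. This gives consistency when the Hellinger separation grows uniformly faster than $\log N$. Ref. [13] shows that the same logarithm is unavoidable for the logistic likelihood ratio when $p\ge3$. In contrast, the necessary condition given by Kakutani's theorem [14] allows arbitrarily slow divergence. We close this gap for every deterministic design sequence and every known monotone link, in fixed dimension.

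The paper makes three contributions: (1) for prespecified constant or quasi-convex subsampling probabilities, we characterize the continuous functions of the parameter that can be estimated consistently; (2) for constant probabilities, we solve the same problem with unknown independent errors of bounded variance; (3) for two-valued links and bounded parameter sets, we give an explicit estimator that attains the two-point lower bound up to a factor of order $p$. The likelihood need not be concave or continuous. The first two results are existence theorems and do not give a rate.

Section 2 describes the sampling scheme and the model. Section 3 states the results, with examples that mark their limits. Section 4 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

This section introduces the subsampling scheme and the GLMs.

### 2.1. Subsampling

Let $X_1,X_2,\dots\in\mathbb R^p$ be known deterministic covariates, on which no condition is imposed. Let $Y_1,Y_2,\dots$ be independent real responses, and put $\mathcal F_N=\sigma(Y_1,\dots,Y_N)$.

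Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the responses. Given nonrandom functions $\pi_i:\mathbb R\to[0,1]$, the $i$-th response is retained when
$$\delta_i:=1\{U_i<\pi_i(Y_i)\}=1 .$$
The analyst observes $Z_i=(U_i,\delta_i,\delta_iY_i)$, and so knows the random numbers used by the sampler. An estimator $T_N$ is a measurable function of $Z_1,\dots,Z_N$.

We call $\pi_i$ *quasi-convex* if
$$J_i(u):=\{y:\pi_i(y)\le u\}$$
is an interval, possibly empty or unbounded, for every $u$. This covers the following schemes:

- Constant probabilities, which may depend on the covariates in any way. These include uniform sampling, deterministic selection and the full data.
- Every choice of probabilities for a binary response.
- Probabilities $\min\{1,a_i+c_i|y-m_i|\}$ with $a_i,c_i\ge0$. The optimal probabilities of [1,2], evaluated at a fixed pilot value, have this shape.

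### 2.2. Generalized Linear Models

Let $\Theta\subset\mathbb R^p$. Under $\beta\in\Theta$, the response $Y_i$ has density
$$f_{i,\beta}(y)=\exp\{y\alpha_i-b_i(\alpha_i)\},\qquad \alpha_i=\psi_i(\beta^TX_i),\tag{1}$$
with respect to a $\sigma$-finite measure $\nu_i$. The known link $\psi_i$ takes values in the natural parameter space. Its dependence on $i$ allows offsets.

Write $Q_{i,\beta}$ for the law of $Z_i$. For each $i$, these laws are mutually absolutely continuous. Their squared Hellinger distance is
$$D_i(\beta,\beta')=1-\int\pi_i\sqrt{f_{i,\beta}f_{i,\beta'}}\,d\nu_i-\int_0^1\sqrt{P_\beta\{Y_i\in J_i(u)\}\,P_{\beta'}\{Y_i\in J_i(u)\}}\,du .$$
For constant $\pi_i$, with $\alpha_i'=\psi_i(\beta'^TX_i)$, this becomes
$$D_i(\beta,\beta')=\pi_i\left[1-\exp\left\{b_i\Big(\frac{\alpha_i+\alpha_i'}2\Big)-\frac{b_i(\alpha_i)+b_i(\alpha_i')}2\right\}\right].\tag{2}$$

## 3. Main Results

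### 3.1. Unconditional and Conditional Consistency of Subsampled GLMs

The target is a continuous function $g(\beta)$. It may be the whole vector, or a single coefficient when the others are not estimable.

**Theorem 1.** *Consider Model (1), and assume that:*

*(A.1) $\Theta$ is open and convex, and $g:\Theta\to\mathbb R^q$ is continuous.*

*(A.2) Every $\psi_i$ is nondecreasing.*

*(A.3) Every $\pi_i$ is quasi-convex.*

*Then the following statements are equivalent.*

*(a) For all $\beta,\beta'\in\Theta$ with $g(\beta)\ne g(\beta')$,*
$$\sum_{i=1}^\infty D_i(\beta,\beta')=\infty.\tag{3}$$

*(b) There are estimators $T_N$ that converge to $g(\beta)$ in probability under every $\beta\in\Theta$.*

*(c) There are estimators $T_N$ such that, for every compact $C\subset\Theta$ and every $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup_{\beta\in C}P_\beta\Big\{\sup_{M\ge N}\|T_M-g(\beta)\|>\varepsilon\Big\}=0 .$$
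*In particular, $T_N\to g(\beta)$ almost surely under every $\beta\in\Theta$.*

*(d) For every compact convex $C\subset\Theta$ and all $\varepsilon,\gamma>0$, there are an integer $N$ and a confidence set $R=R(Z_1,\dots,Z_N)$ such that $P_\beta(\beta\in R)\ge1-\gamma$ for every $\beta\in\Theta$, and $\operatorname{diam}g(R\cap C)<\varepsilon$ for every realization.*

Thus, if each pair of parameters with different targets can be distinguished by its own test, one estimator works for all parameters, locally uniformly. The series in (3) may diverge arbitrarily slowly.

Ref. [5] treats conditional and unconditional consistency under separate assumptions. For estimating $g(\beta)$, the two have the same criterion.

**Corollary 1.** *Assume (A.1)–(A.3). If (a) holds, the estimators in (c) satisfy*
$$P_\beta\{\|T_N-g(\beta)\|>\varepsilon\mid\mathcal F_N\}\to0\quad\text{almost surely}$$
*for all $\beta\in\Theta$ and $\varepsilon>0$. If (a) fails, no estimators have this property, even with convergence in probability.*

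Equation (2) makes the criterion explicit for constant $\pi_i$. Write $\mu_i,\mu_i'$ for the means under $\beta,\beta'$.

- For Poisson responses with any monotone link, (3) is equivalent to $\sum_i\pi_i\min\{1,(\sqrt{\mu_i}-\sqrt{\mu_i'})^2\}=\infty$.
- For binary responses with means bounded away from 0 and 1, it is equivalent to $\sum_i\pi_i(\mu_i-\mu_i')^2=\infty$. An example is logistic regression with a known positive misclassification rate, whose log-likelihood is not concave.

Building estimators from tests goes back to Le Cam and Birgé [15,16]. Their constructions compare the error of the tests with the number of competing parameters, and (3) permits no such comparison. Our proof uses induction on the dimension. Late observations confine the parameter to a neighborhood of a convex set that has lower dimension, or on which $g$ is constant. Earlier observations then solve the problem in that neighborhood. The two groups are independent, so the number of possible neighborhoods does not enter the error bound.

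### 3.2. Consistency of Subsampled Quasi-GLMs

We next drop the distributional assumption and consider
$$Y_i=\mu_i(\beta^TX_i)+e_i .\tag{4}$$

**Theorem 2.** *Consider Model (4). Assume (A.1) and the conditions:*

*(B.1) Every $\mu_i$ is known and nondecreasing, and every $\pi_i$ is constant.*

*(B.2) The errors are independent, $Ee_i=0$ and $\sup_iEe_i^2<\infty$. Their laws and the variance bound are unknown.*

*Suppose that*
$$\sum_{i=1}^\infty\pi_i\min\big\{1,[\mu_i(\beta^TX_i)-\mu_i(\beta'^TX_i)]^2\big\}=\infty\quad\text{whenever }g(\beta)\ne g(\beta').\tag{5}$$
*Then a single sequence of estimators converges almost surely to $g(\beta)$, for every $\beta\in\Theta$ and every error sequence satisfying (B.2). If (5) fails, no estimators are consistent in probability at every $\beta$, even for standard normal errors.*

For $\pi_i\equiv1$ and $g(\beta)=\beta$, Condition (5) is equivalent to the necessary condition of Wu [8]. If also $\mu_i(t)=t$, it is equivalent to the eigenvalue condition of [6].

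### 3.3. A Finite-Sample Bound for Threshold Links

Theorems 1 and 2 concern one infinite sequence of records. For links with two values, as in change-plane regression with known levels, we also have a finite-sample version. Here the design and the probabilities may depend on $N$. For a seminorm $|\cdot|$ on $\mathbb R^p$, define
$$H_N(\beta,\beta')=\sum_{i=1}^ND_i(\beta,\beta'),\qquad \omega_N(t)=\sup\{|\beta-\beta'|:\beta,\beta'\in\Theta,\ H_N(\beta,\beta')<t\}.$$

**Theorem 3.** *Consider Model (1). Assume (A.2), (A.3) and the conditions:*

*(C.1) $\Theta$ is bounded, open and convex.*

*(C.2) Each $\psi_i$ takes at most two values.*

*Let $L_N$ be the likelihood of $Z_1,\dots,Z_N$. Draw $\tilde\beta_N$ from the Lebesgue density on $\Theta$ proportional to $\sqrt{L_N}$. Then, for all $\beta_0\in\Theta$ and $t>0$,*
$$P_{\beta_0}\big\{|\tilde\beta_N-\beta_0|>2\,\omega_N(p\log2+t)\big\}\le e^{-t}.\tag{6}$$
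*Moreover, $\omega_N(t)\le\lceil8t\rceil\,\omega_N(1/8)$. For every $r<\omega_N(1/8)/2$, every estimator $T$, randomized or not, satisfies $\sup_\beta P_\beta(|T-\beta|>r)\ge1/4$.*

So $\tilde\beta_N$ is minimax up to a factor of order $p$, on every design and for every $N$. The threshold $p\log2$ in (6) takes the place of the order $p\log(eN/p)$ that would result from [12]. The square-root likelihood is due to Walker and Hjort [17]. The proof combines a contraction toward $\beta_0$ with Harris's correlation inequality [18].

### 3.4. Limits of the Criterion

The next result shows that Theorem 1 cannot be proved by maximizing the likelihood, and that its assumptions on the sampling cannot simply be removed.

**Proposition 1.** *Let $g(\beta)=\beta$.*

*(i) There is a Gaussian model with $p=2$ and $\pi_i\equiv1$ that satisfies (A.1)–(A.3) and (3), in which maximum likelihood is inconsistent at every $\beta$.*

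*(ii) There is a binomial model with $p=1$ that satisfies (A.1), (A.2) and (3), but not (A.3), in which no estimator is consistent at every $\beta$.*

*(iii) There is a Gaussian linear model with $p=2$, whose covariates are chosen from earlier responses, with the following properties. The smallest eigenvalue of $\sum_{i\le N}X_iX_i^T$ diverges almost surely under every $\beta$, and no estimator is consistent at every $\beta$.*

Part (i) uses design points in convex position, as do the lower bounds in [13]. Part (iii) adapts the type of example used in [19] against least squares.

## 4. Conclusions and Future Work

For monotone links, deterministic designs and prespecified quasi-convex subsampling probabilities, consistent estimation is possible exactly when the pairwise Hellinger sums diverge. Bounds on the covariates, moment conditions, eigenvalue ratios and concavity are not needed for the existence of a consistent estimator.

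Two questions remain. First, the estimators in Theorems 1 and 2 come from a compactness argument, and a practical algorithm with the same guarantee is desirable. Second, Theorem 3 is proved only for two-valued links. We do not know whether some estimator satisfies a bound of the form (6), with constants depending only on $p$, for all monotone links. Such a bound would extend the theory to probabilities that change with $N$.

## Appendix A. Technical Details

We treat Theorems 1 and 2 together. Let $\mathcal P$ be the family of all distributions allowed by the theorem in question. Each $P\in\mathcal P$ comes with a parameter $\beta(P)\in\Theta$, and the $Z_i$ are independent under $P$. Put
$$\sigma(P)=1\ \text{ for Theorem 1},\qquad \sigma(P)=4+8\sup_iEe_i^2\ \text{ for Theorem 2}.$$

For $c,c'\in\Theta$, let $w_i=w_i(c,c')$ be the $i$-th term of (3) or (5), respectively. Let $s_i$ be the sign of $X_i^T(c'-c)$, and note that $w_i>0$ implies $s_i\neq0$. For a nonempty finite set $I$ of indices with $w_i>0$, define $w(I)=\sum_{i\in I}w_i$ and the disjoint open sets
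$$O_I=\{\beta:s_iX_i^T(\beta-c)<0\ \ \forall i\in I\},\qquad O_I'=\{\beta:s_iX_i^T(\beta-c')>0\ \ \forall i\in I\}.$$

**Lemma A1.** *There is a test $\phi_I\in\{0,1\}$, based on $(Z_i)_{i\in I}$, such that*
$$P(\phi_I=1)\le\frac{\sigma(P)}{w(I)}\ \text{ if }\beta(P)\in O_I,\qquad P(\phi_I=0)\le\frac{\sigma(P)}{w(I)}\ \text{ if }\beta(P)\in O_I' .$$

**Proof.** *Model (1).* Let $r_i=f_{i,c'}/f_{i,c}$ and $\Lambda_i=(dQ_{i,c'}/dQ_{i,c})(Z_i)$. Given $U_i=u$,
$$\Lambda_i=\begin{cases}r_i(Y_i),&Y_i\notin J_i(u),\\ E_c\{r_i(Y_i)\mid Y_i\in J_i(u)\},&Y_i\in J_i(u).\end{cases}$$
If $J_i(u)$ has probability zero, we use the first expression throughout.

Suppose $s_i=1$. By (A.2), $r_i$ is nondecreasing. Replacing a nondecreasing function on an interval by its average there leaves it nondecreasing. By (A.3), $\Lambda_i$ is therefore nondecreasing in $Y_i$ for each $u$.

An exponential family is stochastically increasing in its natural parameter [20]. Hence
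$$E_\beta\Lambda_i^{1/2}\le E_c\Lambda_i^{1/2}=1-w_i\quad(\beta\in O_I\cap\Theta),$$
$$E_\beta\Lambda_i^{-1/2}\le E_{c'}\Lambda_i^{-1/2}=1-w_i\quad(\beta\in O_I'\cap\Theta).$$
If $s_i=-1$, both the monotonicity and the stochastic order are reversed, and the same inequalities hold.

Take $\phi_I=1\{\prod_{i\in I}\Lambda_i>1\}$. By independence and Markov's inequality, both error probabilities are at most $e^{-w(I)}\le1/w(I)$.

*Model (4).* For $i\in I$, let $m_i=\mu_i(c^TX_i)$, $\Delta_i=\mu_i(c'^TX_i)-m_i\ne0$ and $v_i=\min(1,\Delta_i^2)$. Define
$$A=\sum_{i\in I}\delta_i\frac{v_i}{\Delta_i}\Big(Y_i-m_i-\frac{\Delta_i}2\Big),\qquad W=\sum_{i\in I}\delta_iv_i,\qquad\phi_I=1\{A>0\}.$$
Condition on the $\delta_i$, which are independent of the responses. By monotonicity, the mean of $A$ is at most $-W/2$ on $O_I$ and at least $W/2$ on $O_I'$. Its variance is at most $\tau^2W$, where $\tau^2=\sup_iEe_i^2$. So the conditional error probability is at most $4\tau^2/W$.

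Since $EW=w(I)$ and $\operatorname{Var}W\le w(I)$, we have $P\{W<w(I)/2\}\le4/w(I)$. The total error probability is at most $(4+8\tau^2)/w(I)$. $\square$

We call a random set $R$ a *$\gamma$-region after time $m$* if it has three properties:

- It is a measurable function of $Z_{m+1},\dots,Z_n$ for some finite, nonrandom $n$.
- It takes finitely many values, each a closed subset of $\mathbb R^p$.
- $P\{\beta(P)\notin R\}\le\sigma(P)\gamma$ for every $P\in\mathcal P$.

The last property concerns all parameters in $\Theta$, including those outside the subspaces used below. In Lemma A2 and Proposition A1, we assume that $\sum_iw_i(c,c')=\infty$ whenever $g(c)\ne g(c')$.

**Lemma A2.** *Let $L$ be an affine subspace, and let $c,c'\in L\cap\Theta$ satisfy $g(c)\ne g(c')$. There is a unit vector $u$ parallel to $L$ with the following property. For every compact $C\subset L$, all $r,\gamma>0$ and every $m\geq0$, there is a $\gamma$-region $S$ after time $m$ such that every value of $S$ satisfies*
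$$S\cap C\subset\{\beta:u^T(\beta-c)\ge-r\}\quad\text{or}\quad S\cap C\subset\{\beta:u^T(\beta-c')\le r\}.\tag{A1}$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the linear space parallel to $L$. If $w_i>0$, then $X_i^T(c'-c)\neq0$, so $\Pi X_i\ne0$. For these indices put $z_i=s_i\Pi X_i/\|\Pi X_i\|$.

Give the point $z_i$ weight $w_i$. The total weight is infinite and the unit sphere is compact. Hence some unit vector $u$ parallel to $L$ has infinite weight in each of its neighborhoods.

Choose $K$ larger than $\|\beta-c\|$ and $\|\beta-c'\|$ for all $\beta\in C$. Then choose a finite set
$$I\subset\{i>m:\ w_i>0,\ \|z_i-u\|<r/K\}\qquad\text{with}\qquad w(I)\ge1/\gamma .$$
If $\beta\in C$ and $u^T(\beta-c)<-r$, then for every $i\in I$,
$$s_iX_i^T(\beta-c)=\|\Pi X_i\|\,z_i^T(\beta-c)<0 .$$
Thus $\beta\in O_I$. In the same way, $\beta\in C$ and $u^T(\beta-c')>r$ imply $\beta\in O_I'$.

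Set $S=\mathbb R^p\setminus O_I$ if $\phi_I=1$, and $S=\mathbb R^p\setminus O_I'$ if $\phi_I=0$. Then (A1) holds. Lemma A1 shows that $S$ is a $\gamma$-region. $\square$

The following proposition is the main step. The empty set has diameter zero.

**Proposition A1.** *For every nonempty compact convex $C\subset\Theta$, all $\varepsilon,\gamma>0$ and every $m\ge0$, there is a $\gamma$-region $R$ after time $m$ such that $\operatorname{diam}g(R\cap C)<\varepsilon$ for every value of $R$.*

**Proof.** We use induction on the dimension $d$ of the affine hull $L$ of $C$. If $g$ is constant on $C$, take $R=\mathbb R^p$. This covers $d=0$. Now suppose that $g$ is not constant on $C$ and that the proposition holds in dimensions below $d$.

Let $\mathcal K$ be the space of nonempty compact convex subsets of $C$, with the Hausdorff metric. It is compact by Blaschke's selection theorem [21]. Call $Q\in\mathcal K$ *small* if $\dim Q<d$ or $g$ is constant on $Q$, and *large* otherwise. We first assign an open neighborhood $\mathcal N_Q\subset\mathcal K$ to every $Q$.

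*Step 1: small sets.* If $Q$ is small, the induction hypothesis or the constant case gives a $(\gamma/2)$-region $R_Q$ after time $m$ with $\operatorname{diam}g(R_Q\cap Q)<\varepsilon$. We claim that there is an open set $V_Q$ with $Q\subset V_Q\subset\Theta$ such that
$$\operatorname{diam}g(R_Q\cap V_Q)<\varepsilon\quad\text{for every value of }R_Q.\tag{A2}$$

To see this, fix a value $F$ of $R_Q$. The intersections of $F$ with the closed $1/j$-neighborhoods of $Q$ are compact, lie in $\Theta$ for large $j$, and decrease to $F\cap Q$. By continuity of $g$, their images eventually have diameter less than $\varepsilon$. There are finitely many values $F$, so the claim follows. Put
$$\mathcal N_Q=\{Q'\in\mathcal K:Q'\subset V_Q\}.$$

*Step 2: large sets.* If $Q$ is large, its interior relative to $L$ is dense in $Q$. This interior therefore contains points $c,c'$ with $g(c)\ne g(c')$. Choose $r>0$ so that the closed balls in $L$ of radius $2r$ around $c$ and $c'$ lie in $Q$. Take $u$ from Lemma A2 and put
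$$\mathcal N_Q=\Big\{Q'\in\mathcal K:\ \min_{\beta\in Q'}u^T(\beta-c)<-r\ \text{ and }\ \max_{\beta\in Q'}u^T(\beta-c')>r\Big\}.$$
This set is open. It contains $Q$, because $c-2ru$ and $c'+2ru$ belong to $Q$. No member of $\mathcal N_Q$ is contained in either halfspace of (A1).

*Step 3: construction.* Choose a finite subcover of $\mathcal K$, belonging to small sets $Q_1,\dots,Q_a$ and large sets $G_1,\dots,G_b$. By adding a singleton and $C$ if necessary, we may assume $a,b\ge1$. Choose $n\ge m$ so that $R_{Q_1},\dots,R_{Q_a}$ use no observation after time $n$.

For each $l\le b$, apply Lemma A2 to $C$ with the values $c,c',u,r$ attached to $G_l$. This gives a $\gamma/(2b)$-region $S_l$ after time $n$. Each value of $S_l$ determines a closed halfspace $\Gamma_l$ from (A1) with $S_l\cap C\subset\Gamma_l$. Define
$$\hat Q=C\cap\Gamma_1\cap\dots\cap\Gamma_b .$$

If $\hat Q$ is nonempty, it belongs to $\mathcal K$. By Step 2 it belongs to none of the $\mathcal N_{G_l}$, so $\hat Q\subset V_{Q_j}$ for some $j$. This inclusion also holds if $\hat Q$ is empty. Let $\hat\jmath$ be the smallest such $j$, and set
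$$R=R_{Q_{\hat\jmath}}\cap S_1\cap\dots\cap S_b .$$

*Step 4: verification.* The set $R$ takes finitely many closed values. Since
$$R\cap C\subset R_{Q_{\hat\jmath}}\cap\hat Q\subset R_{Q_{\hat\jmath}}\cap V_{Q_{\hat\jmath}},$$
the diameter bound follows from (A2).

The index $\hat\jmath$ depends only on observations after time $n$, so it is independent of each $R_{Q_j}$. With $\beta=\beta(P)$, we obtain
$$P(\beta\notin R)\le\sum_{j=1}^aP(\hat\jmath=j)\,P(\beta\notin R_{Q_j})+\sum_{l=1}^bP(\beta\notin S_l)\le\frac{\sigma(P)\gamma}2+\frac{\sigma(P)\gamma}2 .$$
This completes the induction. $\square$

**Proof of Theorem 1.** (a)⇒(d). This is Proposition A1 with $m=0$.

(d)⇒(a). Suppose $g(\beta)\ne g(\beta')$ and $\sum_iD_i(\beta,\beta')<\infty$. Kakutani's theorem [14] states that two products of equivalent factors are equivalent when the squared Hellinger distances of the factors are summable. So the laws of $(Z_i)_{i\geq1}$ under $\beta$ and $\beta'$ are equivalent. For events $A_k$ determined by this sequence, it follows that
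$$P_\beta(A_k)\to0\quad\Longrightarrow\quad P_{\beta'}(A_k)\to0.\tag{A3}$$
Apply (d) to the segment joining $\beta$ and $\beta'$, with $\varepsilon=\|g(\beta)-g(\beta')\|$ and $\gamma=1/k$. The resulting set $R_k$ never contains both points. Hence $A_k=\{\beta\notin R_k\}$ contradicts (A3).

(a)⇒(c). Choose increasing compact convex sets $C_k\subset\Theta$ such that every compact subset of $\Theta$ lies in one of them. Apply Proposition A1 to $C_k$ with $\varepsilon=1/k$, $\gamma=2^{-k}$ and $m=0$. We get regions $R_k$ based on $Z_1,\dots,Z_{n_k}$, where we may take $n_1<n_2<\cdots$.

For each of the finitely many nonempty values of $R_k\cap C_k$, fix a point in it. For $n_k\le N<n_{k+1}$, let $T_N$ be the value of $g$ at that point. Put $T_N=0$ if the intersection is empty or $N<n_1$. If $\beta(P)\in C_k$, then
$$P\Big\{\sup_{N\ge n_k}\|T_N-g(\beta(P))\|>1/k\Big\}\le\sum_{j\ge k}P\{\beta(P)\notin R_j\}\le\sigma(P)\,2^{1-k}.\tag{A4}$$
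Since $\sigma(P)=1$, this proves (c).

(c)⇒(b) is immediate.

(b)⇒(a). If (a) fails at $\beta,\beta'$, the events $A_N=\{\|T_N-g(\beta')\|<\|T_N-g(\beta)\|\}$ contradict (A3). $\square$

**Proof of Corollary 1.** By (c) and Fubini's theorem, for almost every response sequence we have $T_N\to g(\beta)$ for almost every sequence $(U_i)$. The conditional probability given $\mathcal F_N$ is obtained by integrating over the $U_i$, so it tends to zero by bounded convergence. Conversely, if the conditional probabilities tend to zero in probability, taking expectations gives (b), and hence (a). $\square$

**Proof of Theorem 2.** The tests in Lemma A1 do not involve the error laws. Therefore neither do the regions in Proposition A1 or the estimators in (A4). Since $\sigma(P)<\infty$ for every $P\in\mathcal P$, Equation (A4) gives almost sure convergence.

With standard normal errors, Model (4) is a case of Model (1), and
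$$D_i=\pi_i(1-e^{-\Delta_i^2/8})\le\pi_i\min(1,\Delta_i^2),$$
where $\Delta_i$ is the difference of the two means. If (5) fails, then (3) fails, and Theorem 1 applies. $\square$

**Proof of Theorem 3.** We use Harris's inequality [18] in the following form. If $F$ is nondecreasing, $G$ is nonincreasing, and both are nonnegative functions of finitely many independent real variables, then $E(FG)\le EF\cdot EG$.

Let $\rho$ be the random density of $\tilde\beta_N$. All expectations below are under $\beta_0$. Fix $\beta\in\Theta$, and put
$$m=\frac{\beta+\beta_0}2,\qquad I=\{i\le N:\psi_i(\beta^TX_i)\ne\psi_i(m^TX_i)\}.$$
Along the segment from $\beta_0$ to $\beta$, each link changes its value at most once. Hence $Q_{i,m}=Q_{i,\beta_0}$ for $i\in I$. With $\Lambda_i=(dQ_{i,\beta}/dQ_{i,m})(Z_i)$, we have
$$\rho(\beta)=\rho(m)\prod_{i\in I}\Lambda_i^{1/2},\qquad E\Lambda_i^{1/2}=1-D_i(m,\beta)\quad(i\in I).$$
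Furthermore,
$$\frac1{\rho(m)}=\int_\Theta\prod_{i=1}^N\Big\{\frac{dQ_{i,\theta}}{dQ_{i,m}}(Z_i)\Big\}^{1/2}d\theta .$$
By (C.2), each factor with $i\in I$ equals either 1 or $\Lambda_i^{1/2}$, according to the value of $\theta$. Thus, given $(Z_i)_{i\notin I}$, the variable $\rho(m)$ is a nonincreasing function of the independent variables $(\Lambda_i)_{i\in I}$. Harris's inequality yields
$$E\rho(\beta)\le E\rho(m)\prod_{i\in I}\{1-D_i(m,\beta)\}\le e^{-H_N(m,\beta)}E\rho(m).\tag{A5}$$

Let $s=p\log2+t$. If $|\beta-\beta_0|>2\omega_N(s)$, then $|\beta-m|>\omega_N(s)$, so $H_N(m,\beta)\ge s$. Integrating (A5) over these $\beta$ bounds the probability in (6) by
$$e^{-s}\,E\int_\Theta\rho\Big(\frac{\beta+\beta_0}2\Big)d\beta\le2^pe^{-s}=e^{-t}.$$

Since each link changes at most once along a segment, $H_N$ is additive along segments. Divide a segment whose endpoints satisfy $H_N<t$ into $\lceil8t\rceil$ equal pieces. One piece has $H_N<1/8$, which proves $\omega_N(t)\le\lceil8t\rceil\omega_N(1/8)$.

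Finally, choose $\beta,\beta'$ with $|\beta-\beta'|>2r$ and $H_N(\beta,\beta')<1/8$. The Hellinger affinity of the two joint laws exceeds $7/8$. Their total variation distance is therefore below $\{1-(7/8)^2\}^{1/2}<1/2$. The events $\{|T-\beta|\le r\}$ and $\{|T-\beta'|\le r\}$ are disjoint, so the two error probabilities sum to more than $1/2$. $\square$

**Proof of Proposition 1.** (i) Let $\Theta$ be the open unit disc, let $\mu(t)=\min\{1,\max(0,t)\}$, and let
$$Y_i=\mu(\beta^TX_i+o_i)+e_i,$$
with known offsets $o_i$ and standard normal errors. The design consists of consecutive blocks.

Block $k$ begins with two records having covariates $(1/2,0)^T$ and $(0,1/2)^T$ and offset $1/2$. These records alone ensure (3). The block continues with $M_k\ge3$ records, indexed by $j$, whose linear predictors are
$$\frac{2(u_j^T\beta-r_k)}{1-r_k},\qquad u_j=\Big(\cos\frac{2\pi j}{M_k},\ \sin\frac{2\pi j}{M_k}\Big)^T,\qquad r_k=\cos\frac{\pi}{M_k}.$$
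The mean of record $j$ vanishes outside the cap $\{\beta\in\Theta:u_j^T\beta>r_k\}$ and equals 1 at $\theta_j=u_j(1+r_k)/2$. These caps are disjoint.

Let $N_k$ be the last index of the block, and let $e_{(j)}$ be the error of its record $j$. Write $\mathrm{RSS}$ for the residual sum of squares at time $N_k$. All means lie in $[0,1]$. Hence, whatever the true parameter, every $\theta$ outside the caps satisfies
$$\mathrm{RSS}(\theta)-\min_j\mathrm{RSS}(\theta_j)\ \ge\ 2\max_je_{(j)}-1-\sum_{i\le N_k-M_k}(3+2|e_i|).$$
The last sum does not depend on $M_k$. Choose $M_k\geq k$ so large that the right side exceeds 1 with probability at least $1-2^{-k}$.

Almost surely, for all large $k$, every point whose $\mathrm{RSS}$ is within 1 of the infimum then lies in a cap. Its norm exceeds $r_k$, and $r_k\to1$. Such points cannot converge to any $\beta\in\Theta$.

(ii) Let $\Theta=(0,1)$ and $X_i=1$. Enumerate the dyadic intervals $[j2^{-k},(j+1)2^{-k})$, with $k\ge1$ and $0\le j<2^k$, as $B_1,B_2,\dots$. Let $Y_i$ be binomial with two trials. Its success probability is $1/4$, $1/2$ or $3/4$ when $\beta$ is to the left of, inside, or to the right of $B_i$. Take $\pi_i(y)=1\{y=1\}$.

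The data then reduce to independent indicators with
$$P_\beta(\delta_i=1)=\tfrac38+\tfrac18\,1\{\beta\in B_i\}.$$
Infinitely many $B_i$ contain exactly one of two given distinct points, so (3) holds.

Let $P_*$ make the $\delta_i$ independent Bernoulli$(3/8)$ variables. For an interval $J\subset\Theta$, let $P_J$ be the uniform mixture of $P_\beta$ over $J$. Its likelihood ratios $\Lambda_N$ with respect to $P_*$, based on the first $N$ indicators, form a martingale, and
$$E_*\Lambda_N^2\le\frac1{|J|^2}\int_J\int_J(16/15)^{\kappa(\beta,\beta')}\,d\beta\,d\beta' .$$
Here $\kappa(\beta,\beta')$ counts the $B_i$ containing both points. The proportion of pairs with $\kappa\ge k$ is at most $2^{-k}/|J|$, so the right side is finite. Thus $P_J$ has density $\Lambda_\infty=\lim\Lambda_N$ with respect to $P_*$.

Each single-record likelihood ratio lies in $[4/5,4/3]$, so $\{\Lambda_\infty>0\}$ is a tail event. It has positive probability, and hence probability one. Therefore all the mixtures $P_J$ are equivalent.

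For a consistent estimator, $P_J(T_N>1/2)$ would tend to 0 for $J=(0,1/4)$ and to 1 for $J=(3/4,1)$. This contradicts their equivalence.

(iii) Let $\beta=(a,b)^T\in\mathbb R^2$ and $X_i=(1,x_i)^T$. With standard normal errors, put
$$Y_i=a+bx_i+e_i,\qquad x_1=0,\qquad x_{i+1}=x_i-Y_i/i .$$

The tails $t_n=\sum_{i\ge n}e_i/i$ form a centered Gaussian sequence with $\sum_nEt_n^2=\infty$. A centered Gaussian sequence that lies in $\ell^2$ with positive probability has summable variances [22]. Hence $\sum_nt_n^2=\infty$ almost surely.

Suppose that on such a path $\sum_i(x_i-x)^2<\infty$ for some real $x$. Then $\sum_iY_i/i$ converges and $\sum_i|x_i-x|/i<\infty$, which forces $a+bx=0$. Consequently,
$$t_n=(x_n-x)-b\sum_{i\ge n}\frac{x_i-x}{i}.$$
The Hardy–Copson inequality $\sum_n(\sum_{i\ge n}|v_i|/i)^2\le4\sum_iv_i^2$ now gives $\sum_nt_n^2<\infty$, a contradiction. So, almost surely, $\sum_i(h^TX_i)^2=\infty$ for every unit vector $h$. By Dini's theorem, the smallest eigenvalue diverges.

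When $b=1$, induction gives $x_{i+1}=-a-\bar e_i$, where $\bar e_i$ is the mean of $e_1,\dots,e_i$. Hence $Y_1=a+e_1$, and the variables $Y_{i+1}=e_{i+1}-\bar e_i$, $i\geq1$, are independent $N(0,1+1/i)$. By Kakutani's theorem, the law of $(Y_2,Y_3,\dots)$ is equivalent to that of independent standard normal variables.

Now draw $a$ from $N(0,1)$, independently of the errors. Then $Y_1$ has a positive conditional density given $(Y_2,Y_3,\dots)$. The resulting mixture over the line $b=1$ is therefore equivalent to the law under $\beta=(0,0)^T$. As in (ii), no estimator of $b$ can be consistent at every parameter. $\square$
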